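# Minimum observational entropy and the H-theorem in a dilute hard sphere gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the lowest entropy that an observer of limited resolution can find in a deterministic gas of $N$ hard spheres of diameter $\epsilon$. The setting is the Boltzmann–Grad limit on the torus in dimension $d=2,3$, with nearly independent initial data whose density is regular and has Gaussian upper and lower bounds. Any time is allowed up to which the Boltzmann solution stays continuous and Gaussian bounded. At that time the observer applies one arbitrary detector to every particle and may process the whole record. If the detector has $o(\epsilon^{-2d})$ outcomes, we show that the record lies within relative entropy $o(N)$ of a record of independent particles. The minimum observational entropy over these observers therefore equals Boltzmann's entropy up to $o(N)$, and obeys the H-theorem. The threshold is sharp at every positive time at which the gas is out of local equilibrium. The proof rests on showing that adding or removing a typical particle changes only finitely many past trajectories.

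## I. Introduction

A long-standing task of statistical mechanics is to say in what sense entropy increase belongs to a system, and not only to a chosen way of looking at it. For a gas there are two classical proposals. Boltzmann kept the distribution of one particle. Gibbs kept the joint distribution of all particles, but averaged it over small cells. The second description retains correlations of every order, and its relation to the first has been in question since the Ehrenfests' review [2].

Schindler, Strasberg, Galke, Winter and Jabbour [1] recognized both proposals as cases of the *observational entropy* (OE)

$$S_M^\tau(\rho)=S(\tau)-D_M(\rho\|\tau). \tag{1}$$

Here $\tau$ is a maximum entropy prior and $D_M$ is the relative entropy between the outcome distributions of a measurement $M$. In their hard sphere simulations, OE rose to its maximum for every $M$ tried. They asked for second laws derived from first principles, and for a precise sense in which high entropy is independent of $M$. We answer both questions for the dilute gas and for observers who read the particles individually.

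General second laws for OE rely on time averages or random evolutions [1,3,4]. In kinetic theory, Lanford [5] derived the Boltzmann equation for short times, and Deng, Hani and Ma [6,7] extended this to the lifespan of a regular solution. Fluctuations of empirical averages are also understood [8,9]. These results concern few-particle marginals or macroscopic variables. They do not bound the information in a finely resolved record of all the particles.

It is widely understood that the missing information passes into correlations [10,11], and the sets on which few-particle factorization fails have been studied closely [12,13]. Factorization in the sense of entropy is known for Kac's stochastic model [14]. For the exact hard sphere state it is false, by Liouville's theorem (see also [15]). To our knowledge, the resolution at which it becomes true has not been determined in the literature.

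The rest of the paper is organized as follows. Sec. II motivates the threshold, and Sec. III fixes the model and assumptions. Secs. IV–V define the observers and give examples. The second laws appear in Sec. VI, the dynamical properties behind them in Sec. VII, and conclusions in Sec. VIII. App. A reviews point processes, App. B develops the collision geometry, and App. C contains the main proofs.

*Notation and conventions.* A phase point is $z=(x,v)\in\mathbb T^d\times\mathbb R^d$, with $d\in\{2,3\}$. The mean particle number is asymptotic to $\mu=\epsilon^{1-d}$, and limits are taken as $\epsilon\to0$. A configuration $Z$ is a finite set of phase points, with measure

$$\int dZ=\sum_{n\ge0}\frac{\mu^n}{n!}\int dz_1\cdots dz_n . \tag{2}$$

We write $g^Z=\prod_{z\in Z}g(z)$. For a probability density $g$, the Poisson state is $\pi_g(Z)=e^{-\mu}g^Z$. The *weight* of a particle is $w(z)=1+|v|^2$, and $w(Z)$ is the sum over $Z$. Constants $C$ never depend on $\epsilon$.

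## II. Informational motivation

Two particles that have collided leave a trace: followed backward, their paths come within distance $\epsilon$. An observer with precision $\delta\gg\epsilon$ finds about $(\delta/\epsilon)^{d-1}$ candidate partners for each particle. This suggests that such an observer learns almost nothing about the correlations.

The suggestion is only heuristic. Many weak clues might be decoded jointly, and a detector might use cleverly shaped cells. Also, after a few mean free times most particles are joined by chains of collisions, so expansions in finite groups of particles cease to converge.

We therefore ask where one more particle is likely to be, given the exact state of all the others. The answer will turn out to fluctuate only on the scale $\epsilon$. Any detector that misses this scale averages it to the Boltzmann density.

## III. Constraints and priors

A configuration is *admissible* if no two spheres overlap. The flow $\Phi_t$ of free motion and elastic collisions is defined for almost every admissible $Z$, and preserves $dZ$, momentum and $w(Z)$ [7, Prop. 1.2]. The state of the gas is

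$$\rho_0(Z)\propto f_0^Z\,\mathbf 1[Z\text{ admissible}],\qquad \rho_t=\rho_0\circ\Phi_{-t}, \tag{3}$$

and $Z_t$ denotes the random configuration.

**Assumption (A).** The hard sphere Boltzmann equation has a continuous solution $f_t$ on $[0,T]$ with $\int f_0=1$, and for some $\beta,C>0$,

$$f_t+|\nabla_xf_0|\le Ce^{-\beta w},\qquad f_0\ge e^{-Cw}. \tag{4}$$

Neither $T$ nor the distance from equilibrium is assumed small. The loss rate is at most $C(1+|v|)$, so also $f_t\ge e^{-Cw}$ with a larger constant.

Let $\mu f_t^\epsilon$ be the mean particle density. Under (A), Theorem 1 of [7] gives $f_t^\epsilon\to f_t$ in $L^1$ for $t\le T$. This is the only long-time result we use. Since both evolutions conserve energy, Scheffé's lemma improves it to

$$\int w\,|f^\epsilon_t-f_t|\,dz\to0 . \tag{5}$$

As in App. A of [1], the prior is the ideal gas state. We take $\tau=\pi_{f_{\rm eq}}$, where $f_{\rm eq}$ is the uniform Maxwellian with the mass, momentum and energy of $f_0$. Boltzmann's entropy is

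$$S_B(t)=S(\tau)-\mu D(f_t\|f_{\rm eq}), \tag{6}$$

and it is nondecreasing by the H-theorem.

Under $\pi_{f_0}$, admissibility has probability $e^{-O(\mu\epsilon)}$. Liouville's theorem and (5) then give

$$D(\rho_t\|\tau)=\mu D(f_0\|f_{\rm eq})+o(\mu),\qquad D(\rho_t\|\pi_{f_t})=S_B(t)-S_B(0)+o(\mu). \tag{7}$$

Thus all of the entropy produced remains stored in correlations.

## IV. Definition

A *detector* is a Markov kernel $\Lambda(dy|z)$ from the one-particle phase space to a standard Borel space. It may depend arbitrarily on $\epsilon$, $t$ and $f_0$. The associated measurement applies $\Lambda$ independently to every particle and records all outcomes. We write $D_\Lambda$ and $S^\tau_\Lambda$ for the quantities in (1). Processing the record further can only raise the OE.

Draw $z$ from $f_{\rm eq}$, obtain an outcome $y$, and draw $z'$ from the posterior law $\kappa_y$ of $z$ given $y$. The *resolving power* of the detector is

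$$\mathcal R(\Lambda)=\Pr\big[\,|z-z'|\le\epsilon\,\big]. \tag{8}$$

A family of detectors is *coarse* if $\mathcal R(\Lambda)\to0$.

## V. Special cases and limits

1. **Finitely many outcomes.** Each outcome contributes at most $C\epsilon^{2d}$ to (8). A detector with $n$ outcomes therefore has
$$\mathcal R(\Lambda)\le Cn\,\epsilon^{2d}, \tag{9}$$
whatever the shape of its cells. In three dimensions, any $n=o(\mu^3)$ is coarse.

2. **Gibbs' cells.** A grid with sides $\delta_x,\delta_v$ is coarse if $\max(\delta_x,\delta_v)\gg\epsilon$. Either the positions or the velocities may be read exactly. In particular, rectangular Planck cells of any aspect ratio are coarse if $\delta_x\delta_v\gg\epsilon^2$.

3. **One imperfect coordinate.** A detector is coarse if it reads $2d-1$ coordinates exactly, and the last position coordinate with Gaussian error of width much larger than $\epsilon$.

4. **Histograms.** The measurements of spatial, speed and velocity distributions in [1] are post-processings of fixed grids.

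## VI. Second laws

**Theorem 1.** *Assume (A), fix $t\in[0,T]$, and let $\Lambda$ be coarse. For every probability density $g\ge e^{-Cw}$,*

$$D_\Lambda(\rho_t\|\pi_g)=\mu\,D(\Lambda f_t\|\Lambda g)+o(\mu). \tag{10}$$

With $g=f_{\rm eq}$, this evaluates the OE of every coarse detector (Proof 3). With $g=f_t$, it gives

$$D_\Lambda(\rho_t\|\pi_{f_t})=o(\mu), \tag{11}$$

in contrast with (7). The state $\pi_{f_t}$ is Jaynes' maximum entropy state for the density $f_t$. So, to leading order, it is a good prior for all coarse observers throughout the relaxation.

At resolution comparable to the diameter this fails (Proof 4).

**Theorem 2.** *Assume (A), let $0<t\le T$, and suppose $f_t$ is not a local Maxwellian. There is $V<\infty$ such that for every $R<\infty$ there is $c>0$ with the following property. If $\Lambda$ identifies the cells of a grid of side at most $R\epsilon$ covering $\{|v|\le V\}$, then $D_\Lambda(\rho_t\|\pi_{f_t})\ge c\mu$ for small $\epsilon$.*

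Now let $n_\epsilon\to\infty$, and let $S_{\min}(t)$ be the infimum of $S^\tau_\Lambda(\rho_t)$ over all detectors with at most $n_\epsilon$ outcomes. The two theorems combine as follows (Proof 5).

**Theorem 3.** *Assume (A). If $n_\epsilon\epsilon^{2d}\to0$, then for every $t\in[0,T]$,*

$$S_{\min}(t)=S_B(t)+o(\mu). \tag{12}$$

*If instead $\liminf n_\epsilon\epsilon^{2d}>0$, then at each time allowed in Theorem 2 there is $c>0$ such that $S_{\min}(t)\le S_B(t)-c\mu$ for small $\epsilon$.*

In (12) the observer may choose the best detector anew for each $t$. Still, the entropy found per particle is nondecreasing in the limit.

Suppose in addition that (A) holds for every $T$ and that $D(f_t\|f_{\rm eq})\to0$. For $d=3$ this is true of small smooth perturbations of equilibrium that obey the lower bound in (4) [16]. Then (12) gives

$$\lim_{t\to\infty}\lim_{\epsilon\to0}\ \mu^{-1}\big[S(\tau)-S_{\min}(t)\big]=0 .$$

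The entropy per particle thus approaches its maximum for all these observers, on a timescale independent of the particle number.

## VII. Mathematical properties

The central object is the conditional (Papangelou) intensity

$$\lambda_t(A|Z)=\rho_t(Z\cup A)/\rho_t(Z). \tag{13}$$

It is computed by running $Z$ and $Z\cup A$ backward and comparing their initial densities. Under (A) it has the following properties.

(i) *Finite influence.* Adding or removing a typical particle at time $t$ changes a number of past trajectories that is bounded in probability (Theorem 7).

(ii) *Locality.* Up to an arbitrarily small error in $L^1$, $\lambda_t(z|Z_t)$ depends only on those initial particles that can reach $z$ through boundedly many collisions (Theorem 7).

(iii) *Conditional molecular chaos.* For coarse $\Lambda$ (Proof 3),

$$\mathbb E\,\big\|\Lambda\lambda_t(\,\cdot\,|Z_t)-\Lambda f_t\big\|_1\to0 . \tag{14}$$

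(iv) *Uniform integrability.* A vanishing fraction of the particles cannot carry an extensive amount of information (Proof 2).

Properties (i) and (ii) are proved together, by induction over short time windows. The main danger is an avalanche, in which a few exceptional particles hit many others. Locality shows that the conditional intensity puts a controlled mass through every spacetime cube of side $\epsilon$. Exceptional particles can then recruit others only at a rate proportional to their own total weight, and Gronwall's lemma excludes the avalanche.

## VIII. Conclusions

For the dilute gas under (A), the Gibbs and Boltzmann entropies agree to leading order on shrinking grids coarser than the diameter. Their common value is the minimum OE over a class of observers specified only by a number of outcomes per particle, and the admissible number is determined sharply.

Some restriction on the observer is unavoidable, since a joint measurement could undo the flow. We have not treated adaptive detectors, observations at several times, or initial densities that vanish somewhere. The proof gives no rate for the $o(\mu)$ terms, and it takes the dilute limit before the long-time limit.

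## Appendix A: Point processes review

Subsets of admissible configurations are admissible, and $f_0>0$. Hence (2) and (13) give the Georgii–Nguyen–Zessin formula [17]

$$\mathbb E\sum_{A\subset Z_t}F(A,Z_t\setminus A)=\mathbb E\int\lambda_t(A|Z_t)F(A,Z_t)\,dA . \tag{A1}$$

In particular $\mathbb E\lambda_t(z|Z_t)=f^\epsilon_t(z)$. For a Poisson process, (A1) is Mecke's formula.

Since $\lambda_0(z|Z)\le f_0(z)$, there is a coupling $Z_0\subset\Pi$ with $\Pi\sim\pi_{f_0}$ [18]. By (5), $\mathbb E|\Pi\setminus Z_0|=o(\mu)$.

For bounded $F$, let $\nabla_yF=F(\Pi\cup y)-F(\Pi\setminus y)$. Form $\Pi^u$ by keeping each point with probability $u$ and adding independent Poisson points to restore the law. Then [19, Ch. 20]

$${\rm Cov}(F,F')=\mu\int_0^1\!du\;\mathbb E\int\nabla_yF(\Pi)\,\nabla_yF'(\Pi^u)\,f_0(y)\,dy . \tag{A2}$$

This implies the Poincaré inequality ${\rm Var}F\le\mu\,\mathbb E\int(\nabla_yF)^2f_0\,dy$. For $p\ge1$ one also has [20]

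$$\mathbb E|F-\mathbb EF|^{2p}\le C_p\,\mathbb E\Big[\sum_{y\in\Pi}(\nabla_yF)^2+\mu\!\int(\nabla_yF)^2f_0\,dy\Big]^p . \tag{A3}$$

Finally, give the points of any finite process independent uniform marks in $[0,1]$. Let $\mu a^u$ be the intensity at mark $u$, given the points with smaller marks. The likelihood formula [21] expresses the relative entropy with respect to $\pi_g$ as

$$\mu\int_0^1\!du\;\mathbb E\int g\,\phi(a^u/g),\qquad \phi(x)=x\log x-x+1 . \tag{A4}$$

## Appendix B: Hard sphere collision geometry

A quantity is *tight* under a family of measures if the measure of the event that it exceeds $K$ vanishes on taking $\limsup_{\epsilon\to0}$ and then $K\to\infty$. We ignore null sets on which a flow is undefined.

### 1. Short times

Choose $G=C_0e^{-\beta w}$ with $G\ge2f_t$ for all $t\le T$, and put $\tilde G=2e^{\beta w/2}G$.

Evolve $A\cup P$ and $A\cup P'$ for the same time, both forward or both backward. Say that $A$ is *attached* to $(P,P')$ if the union of the two collision graphs joins every particle of $A$ to $P\cup P'$.

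**Proposition 4.** *There is $h>0$ such that, for evolution times at most $h$,*

$$\int_{|A|=n}\tilde G^A\,\mathbf 1[A\text{ attached to }(P,P')]\,dA\le3^{-n}e^{\beta(w(P)+w(P'))/8}.$$

*Proof.* We use the tree integration of [8,22]. Start with one fixed block $P\cup P'$ and the singletons of $A$. Merge two blocks when they first collide in either evolution. There are $n$ mergers, and each block evolves autonomously until it merges. For a given sequence of mergers, the relative translations of the merging blocks are volume-preserving coordinates for the positions of $A$.

Put $W=w(A)+w(P)+w(P')$. At each merger at least one block lies within $A$. The relative speeds, summed over all possible colliding pairs, are therefore at most $CWw(A)$. So the translations that produce the next merger during $dr$ have total volume at most $C\mu^{-1}Ww(A)\,dr$.

Integrating over the ordered times, and including the factor $\mu^n/n!$, gives

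$$\frac{(ChWw(A))^n}{n!^2}\le(C'h)^ne^{\beta(W+w(A))/8}.$$

Now integrate the velocities and take $h$ small. ∎

A *window* is a time interval of length at most $h$. A *potential cluster* is a set whose collision graph is connected when it is evolved alone through the window. Taking $P=P'$ to be one particle gives

$$\mu^{-1}\int\tilde G^A\,\mathbf 1[A\text{ a potential cluster}]\,dA\le C. \tag{B1}$$

### 2. Lines and connected sets

A *line* is a free trajectory $r\mapsto x+rv$. We identify a phase point at a given time with the line through it. Lebesgue measure on lines does not depend on the time used. Adding a fixed line to all lines is a Galilean transformation. The *shape* of a set relative to one of its lines $b$ is obtained by subtracting $b$.

Fix an integer $m$. Two lines *meet in* $J\subset[0,T]$ if they are within $m\epsilon$ at some time in $J$. For given lines $c_1,c_2$, and with all speeds bounded, the following hold.

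- **(E1)** At fixed velocity, the positions of lines meeting $c_1$ in an interval $J$ have volume at most $C(|J|+\epsilon)/\mu$.
- **(E2)** Among lines through a given point at time $r_0$, those meeting $c_1$ at a time at least $\eta$ from $r_0$ have velocities of volume at most $C_\eta/\mu$.
- **(E3)** The lines meeting $c_1$ and $c_2$ at times at least $\eta$ apart have volume at most $C_\eta/\mu^2$.
- **(E4)** The lines meeting both $c_1$ and $c_2$ have volume at most $C\mu^{-1}\min\{1,(\epsilon/|c_1-c_2|)^{1/2}\}$.

Here $|c_1-c_2|$ is the phase space distance at any reference time in $[0,T]$.

To check these, cut time into slots of length $\epsilon$. A line meeting $c_1$ during a slot begins it in a ball of volume $C\epsilon^d$, which gives (E1). In (E2), the velocity lies within $m\epsilon/\eta$ of one of boundedly many straight segments, arising from the periodic images. The two observations together give (E3).

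For (E4), put $\delta=|c_1-c_2|$; by (E1) we may assume $\delta/\epsilon$ is large. The two lines are at least $\sqrt{\epsilon\delta}$ apart outside boundedly many intervals of total length $C\sqrt{\epsilon/\delta}$. On those intervals use (E1). In any other slot, a line meeting $c_1$ can meet $c_2$ only if its velocity relative to $c_2$ points within angle $C\sqrt{\epsilon/\delta}$ of one of boundedly many directions.

Let $\mathcal G(A)$ consist of the lines obtainable from a set $A$ by at most $m$ scatterings. A scattering applies the collision rule to two available lines, at a time in $[0,T]$ when their distance is exactly $\epsilon$. The old lines remain available. Two sets $A,A'$ *meet* if some line of $\mathcal G(A)$ meets some line of $\mathcal G(A')$.

A set of at most $m$ lines, with speeds at most $m$, is *connected in $J$* if it is a single line, or a disjoint union of two such sets that meet in $J$. It is thus built along a binary tree. The default is $J=[0,T]$. When $m$ is not displayed it is independent of $\epsilon$ and may increase from one statement to the next. We use three facts.

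- The set $\mathcal G(A)$ has bounded size and speeds, and is Galilean covariant. Apart from the speed bound, connectedness therefore depends only on shape.
- If two connected sets intersect or meet, their union is connected. For intersecting sets, induct on the tree of one of them: first adjoin a child that intersects the other set, and then its sibling. Consequently, if each line $a$ of a connected set lies in $\mathcal G(U_a)$ with $U_a$ connected, then $\bigcup_aU_a$ is connected.
- An isolated system of bounded weight has boundedly many collisions during $[0,T]$. In $\mathbb R^d$ the number is bounded in terms of the particle number alone [23]. On the torus, apply this on short intervals, during which each colliding group stays in a ball of radius $1/4$. Hence the trajectories of such a system $A$ run along lines of $\mathcal G(A)$, and a potential cluster of bounded weight is connected in its window.

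**Proposition 5.** *(a) If a nonempty part of a connected set is fixed, the remaining lines have $dA$-measure $O(1)$. With no line fixed, the measure is $O(\mu)$.*

*(b) For any random $S\subset\Pi$,*

$$\mu^{-1}\mathbb E\sum_{U\subset\Pi}\int\mathbf 1[U\cup B\text{ connected},\ U\cap S\ne\emptyset]\,dB\le C\,(\mathbb E|S|/\mu)^{1/2}.$$

*Proof.* (a) Induct on the tree, of which there are boundedly many. If both children contain fixed lines, drop the condition that they meet. Otherwise translate a child with no fixed line, which gains $C/\mu$ by (E1).

(b) Let $n(y)$ be the sum and integral over connected $U\cup B$ with $y\in U$. In $n(y)^2$ the second set shares $y$ with the first. Mecke's formula and (a) give $\mathbb E\sum_{y\in\Pi}n(y)^2\le C\mu$. Apply Cauchy–Schwarz to $\mathbb E\sum_{y\in S}n(y)$. ∎

### 3. Local functions

Fix a time $s$. Two lines $a,a'$ are *linked* if they lie in a subset of $\Pi\cup\{a,a'\}$ that is connected in $[0,s]$. Let $\mathcal N_m(z)$ be the set of points of $\Pi$ linked to $z$.

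A *local function* $\psi(z)$ is a function of $z$ and $\mathcal N_m(z)$, with values in $[0,m]$, that vanishes for $|v|>m$. It may depend on $\epsilon$, but $m$ may not. Note that $\nabla_y\psi(z)=0$ unless $y$ is linked to $z$.

Let $\nu$ be the measure $\mu^{-1}dA\,dB$ on pairs for which $A\cup B$ is connected in $[s,T]$. The lines of $B$ are spectators, and often $B=\emptyset$. By Proposition 5(a), $\nu$ has bounded mass and each line has a bounded marginal density.

**Proposition 6.** *Let $\psi$ be local.*

*(a) There is a translation-invariant $e(A)$, with $\int e\,d\nu\to0$, that bounds both $|\mathbb E\psi^A-(\mathbb E\psi)^A|$ and the probability that two lines of $A$ are linked.*

*(b) For every probability measure $\kappa$ on lines,*

$${\rm Var}\int\psi\,d\kappa\le C\sup_c\int\min\{1,(\epsilon/|b-c|)^{1/2}\}\,\kappa(db).$$

*(c) Let $r_0\ge s+\eta$. Let $\chi(A)$ be bounded and deterministic, and zero unless a line of $\mathcal G(A)$ is within $m\epsilon$ of $x_0$ at time $r_0$. Then $\Psi=\epsilon^{-d}\int_{B=\emptyset}\chi\,\psi^Ad\nu$ is bounded, and for all integers $p\ge1$, uniformly in $r_0,x_0$,*

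$$\mathbb E|\Psi-\mathbb E\Psi|^{2p}\le C_{p,\eta}\,\mu^{-p}.$$

*Proof.* (a) Let $e(A)$ be a large constant times the measure of the sets $U$ for which $U\cup\{a,a'\}$ is connected in $[0,s]$, summed over distinct $a,a'\in A$. It bounds the linking probability by Mecke's formula. It also bounds the factorization error, by repeated use of (A2). Indeed, a nonzero integrand requires $y$ to be linked to two lines of $A$ within $\Pi\cup\Pi^u$, which is Poisson with intensity at most $2\mu f_0$.

To estimate $\int e\,d\nu$, take in each of the two trees the node that separates $a$ from $a'$. Apply one Galilean transformation to both of the children containing $a'$. It must produce one meeting in $[s,T]$ and another in $[0,s]$. By (E1) and (E3), these transformations have volume at most $C(\eta+\epsilon)/\mu+C_\eta/\mu^2$ for every $\eta$, which is $o(1/\mu)$. By Proposition 5(a), all other integrations and prefactors contribute $O(\mu)$.

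(b) By the Poincaré inequality and Mecke's formula, it suffices to bound the measure of pairs $U,U'$ with $U\cap U'\ne\emptyset$ and with $U\cup\{b\}$, $U'\cup\{b'\}$ connected, averaged over independent $b,b'\sim\kappa$.

Let $S_1,S_2,\dots$ be the siblings along the path from $b$ to the root of its tree. Define $S'_1,S'_2,\dots$ likewise. Take the first $S_i$ that intersects $U'$. Let $U_3$ be the union of its component in the intersection graph of all these siblings, and let $S'_j$ be the first primed sibling in $U_3$. Then

$$U_1=\{b\}\cup\bigcup_{k<i}S_k,\qquad U_2=\{b'\}\cup\bigcup_{k<j}S'_k,\qquad U_3$$

are disjoint and connected, and $U_3$ meets both of the others.

Fix the three shapes. The reference line of $U_3$, integrated with weight $\mu$, must meet two lines whose difference is $b'-b$ plus one of boundedly many offsets determined by the shapes. Apply (E4) and average over $b'$. The shapes and all remaining lines have bounded measure.

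(c) Parametrize $A$ by a marked line $a$ and its shape. Given the shape, the position $a(r_0)$ is confined to volume $C\epsilon^d$. Hence $\Psi$ is bounded. Also, $|\nabla_y\Psi|$ is at most a deterministic mixture over $x$, of bounded mass, of the volumes

$$\big|\{v:\text{the line through }(r_0,x)\text{ with velocity }v\text{ is linked to }y\}\big| .$$

By Jensen's inequality it suffices to bound the right side of (A3) for a single $x$.

Expanding the $p$-th power gives $2p$ lines pinned at $(r_0,x)$, joined in pairs by connected sets. These sets merge into $q\le p$ disjoint connected sets, containing some number $k$ of unpinned lines. Mecke's formula supplies a factor $C\mu^k$.

Each of the $k+2p-q$ tree nodes gains $C_\eta/\mu$. If one child has no pinned line, translate it and use (E1). Otherwise boost one child about time $r_0$, which preserves the pinning, and use (E2). The total is at most $C\mu^{q-2p}\le C\mu^{-p}$. ∎

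### 4. Histories

Partition time into finitely many windows, preceded by the degenerate window $\{0\}$. A *cluster* is a component of the collision graph in one window, regarded as a set of trajectories. Its *parents* are the clusters of the preceding window that share an endpoint with it. Its *ancestry* consists of itself, its parents, their parents, and so on. The ancestry of a particle at the end of a window is that of its cluster.

Given two configurations at the end $s$ of a window, run both backward. Let $\Delta_s(Z,Z')$ be the total weight of the clusters occurring in only one history, together with their ancestries. Set $\Delta_s=\infty$ if either configuration is inadmissible.

- **(H1)** $\Delta_s$ obeys the triangle inequality, and the ancestry weight of a common particle differs between the histories by at most $\Delta_s$. For both claims, follow a chain of parents until it first leaves the other history.
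- **(H2)** By (3) and (4), $|\log\rho_s(Z')/\rho_s(Z)|\le C\Delta_s(Z,Z')$.
- **(H3)** An ancestry of bounded weight has initial data $U$ connected in $[0,s]$, and its lines lie in $\mathcal G(U)$. This follows window by window from the three facts above.
- **(H4)** If $\Delta_s(Z_s,Z_s\cup z)$ is bounded, there is $U\subset Z_0$ such that $U\cup\{z\}$ is connected in $[0,s]$ and all lines of the differing clusters lie in $\mathcal G(U\cup\{z\})$.

For (H4), compute the modified history backward from $z$. A cluster of the original history becomes *involved* when it is hit by a trajectory already computed, or when it is an ancestor of an involved cluster. All other clusters are unchanged, and every involved cluster is counted in $\Delta_s$. At each hit, adjoin to $U$ the initial data of the new ancestry, using (H3).

A *typical particle* refers to the measure $\mu^{-1}\mathbb E\sum_{z\in Z_s}$. A *test particle* is independent of the gas and has Lebesgue measure on an arbitrary fixed bounded set.

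**Theorem 7.** *Assume (A), and let $s\le T$ be the end of a window.*

*(a) $\Delta_s(Z_s,Z_s\setminus z)$ is tight for a typical particle, and $\Delta_s(Z_s,Z_s\cup z)$ is tight for a test particle.*

*(b) For every $\eta>0$ there is a local $\psi$ with $\mathbb E\psi\le G$ and*

$$\limsup_{\epsilon\to0}\ \mathbb E\int|\lambda_s(z|Z_s)-\psi(z)|\,dz\le\eta .$$

The partition can be chosen to include any given $s$. Part (a) implies that a typical particle has tight ancestry weight, and in particular tight cluster weight.

## Appendix C: Proofs

### Proof 1 [of Theorem 7]

We carry one more statement through the induction. For a window beginning at $s$, an *$\ell$-chain* is a sequence of potential clusters $C_1,\dots,C_\ell\subset Z_s$ such that $C_{i+1}\not\subset C_i$, and $C_i\cap C_j\ne\emptyset$ exactly when $|i-j|\le1$.

**(Ch)** Consider the $\ell$-chains in which all cluster weights and particle ancestry weights are at most $K$. The expected number of particles lying in the first set of such a chain is at most $C2^{-\ell}\mu+o(\mu)$, with $C$ independent of $K$ and $\ell$.

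Part (a) holds at time $0$, since a test particle overlaps another with probability $O(\epsilon)$. Suppose that (a) holds up to $s$ and that (Ch) holds in all earlier windows. Steps 1–2 concern time $s$. Steps 3–5 treat the next window $[s,s']$.

**Step 1: locality.** By (a), (H2), (A1) and (5), replacing $\lambda_s$ by $(\lambda_s\wedge L)\mathbf 1[|v|\le L]$ causes an arbitrarily small $L^1$ error for large $L$. Let $\psi$ be the conditional expectation of this truncation given $z$ and $\mathcal N_m(z)$.

Take two conditionally independent copies of $(\Pi,Z_0)$ given these data. It suffices to show that, whenever $m\to\infty$ as $\epsilon\to0$, the copies give the same $\lambda_s(z|Z_s)$ with probability tending to one. For fixed $k$ they share $\mathcal N_k=\mathcal N_k(z)$. Label particles by their initial lines.

We claim that, for every $k$, the particles of $\mathcal N_k$ have the same trajectories and clusters up to time $s$ in both copies, with probability tending to one. By Proposition 5(b) they belong to $Z_0$ in both copies. We proceed window by window.

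Fix $k$ and $\ell$. By Proposition 5(b), all particles of $\mathcal N_k$ have tight ancestry weights in both copies. By (H3) their clusters then lie in some $\mathcal N_{k'}$, up to arbitrarily small probability. Iterate this $\ell+1$ times. Every cluster of either copy that is reached from $\mathcal N_k$ through at most $\ell+1$ successively intersecting clusters then lies in some $\mathcal N_{k''}$, and has bounded weight and ancestries.

The particles of $\mathcal N_{k''}$ agree at the start of the window. So all these clusters are potential clusters of the first copy. A shortest path through $\ell+1$ of them, in their intersection graph, would contain an $\ell$-chain starting in $\mathcal N_k$. By (Ch) and Proposition 5(b), this has probability at most $C_k2^{-\ell/2}+o(1)$.

Otherwise each particle of $\mathcal N_k$ lies in a set that is a union of clusters in both copies and starts from the same data in both. Such a set evolves autonomously, hence identically. Letting $\ell\to\infty$ proves the claim.

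By (a) and (H4), the clusters involved in inserting $z$ into either copy consist of particles of $\mathcal N_k$, with $k$ tight. They are therefore common to both copies. The two backward computations encounter the same clusters and give the same $\lambda_s$.

Finally, $\mathbb E\psi$ is close to $f_s$ in $L^1$ by (5). Setting $\psi=0$ wherever $\mathbb E\psi>2f_s$ costs at most $2\|\mathbb E\psi-f_s\|_1$. This proves (b) at time $s$.

**Step 2: several particles.** We establish four statements.

**(2a)** *Under $\mathbb P\otimes\nu$, $\Delta_s(Z_s,Z_s\cup A)$ is tight, and $\lambda_s(A|Z_s)=\prod_{a\in A}\lambda_s(a|Z_s)$ outside a set of vanishing measure.*

Each single insertion is tight, because the marginals of $\nu$ are bounded. If clusters removed or added by two different insertions came within distance $\epsilon$, the two lines would be linked, by (H4). This is negligible by Proposition 6(a). Otherwise the modifications can be made simultaneously, and the result is a valid history ending in $Z_s\cup A$. Both assertions follow.

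**(2b)** *For all $L,\eta>0$ there is a local $\psi$ with $\mathbb E\psi\le G$ and*

$$\limsup_{\epsilon\to0}\ \mathbb E\int\big(\lambda_s(A|Z_s)\wedge L-\psi^A\big)_+d\nu\le\eta .$$

This follows from (2a) and (b), since the factors are tight and the integrand is bounded.

Now define $\hat\nu=\mu^{-1}\mathbb E\sum_{A\subset Z_s}\int dB$. It is restricted to $A\cup B$ connected in $[s,T]$, with every particle of $A$ having ancestry weight at most $m$. By (H3), the initial data of these ancestries form a connected set together with $B$. Proposition 5 therefore shows that $\hat\nu$ has bounded mass. It also shows that $A$ intersects a random set $S$ of particles with $\hat\nu$-measure at most $C(\mathbb E|S|/\mu)^{1/2}$.

**(2c)** *Under $\hat\nu$, $\Delta_s(Z_s,Z_s\setminus A)$ is tight.*

Induct on $|A|$, simultaneously for all $m$. Removing one $a\in A$ is tight, by (a) and the last remark. Where $\Delta_s(Z_s,Z_s\setminus a)\le K$, formula (A1) moves $a$ from $A$ to $B$ at the cost of a factor $e^{CK}$. The remaining ancestry weights are at most $m+K$. The induction hypothesis and (H1) finish the argument.

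By (A1) again, outside an arbitrarily small set, the $\hat\nu$-distribution of $(Z_s\setminus A,A,B)$ is bounded by a constant times $\mathbb P\otimes\nu$. We call this *domination*.

**(2d)** *For bounded deterministic $\chi(A,B)\ge0$,*

$$\int\chi\,d\hat\nu\le\int\chi\,G^Ad\nu+o(1).$$

Use (2c) and (H2) to discard the event $\lambda_s(A|Z_s\setminus A)>L$. Then apply (A1), (2b) and Proposition 6(a).

**Step 3: no avalanche.** For $r\in[s,s']$, call a component of the collision graph on $[s,r]$ *big* if its weight exceeds $K$, and *small* otherwise. Let $\mu\theta_K(r)$ be the expected total weight of big components. We show that

$$\lim_{K\to\infty}\limsup_{\epsilon\to0}\theta_K(s')=0. \tag{C1}$$

By (5), $\theta_K(s)\le C/K+o(1)$. Later, weight becomes big in two ways. Either two small components merge into a big one $A$, or a small component $A$ is absorbed by a big one.

All these sets $A$ are disjoint potential clusters of weight at most $2K$. At fixed $K$, we may thus discard those containing a particle of ancestry weight above $m$, at a cost that vanishes as $m\to\infty$. By (2d) and (B1), the first mechanism then contributes at most $C/K+o(1)$.

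For the second mechanism, observe that $A$ and $Z_s\setminus A$ evolve separately until the absorption. The absorbing component is therefore big in the evolution of $Z_s\setminus A$ alone. By (2c), (A1) and (2b), the contribution up to time $r$ is at most an arbitrarily small error plus

$$\mathbb E\int w(A)\,\psi^A\,\mathbf 1[A\text{ touches a big component of the gas by time }r]\,d\nu . \tag{C2}$$

Here $B=\emptyset$, and $A$ ranges over small potential clusters, evolved alone.

Cut time at the points $r_j=s+j\epsilon$, and cut space into cubes of side comparable to $\epsilon$, with centers $x$. Let $\Psi_{j,x}$ be $\epsilon^{-d}\int w(A)\psi^Ad\nu$, restricted to those $A$ that have a particle within $C\epsilon\sqrt{w(A)}$ of $x$ at time $r_j$. Then (C2) is at most

$$\epsilon^d\,\mathbb E\sum\Psi_{j,x},$$

where the sum runs over the slots and cubes visited by big components up to time $r$. A path of length $l$ visits at most $C(1+l/\epsilon)$ cubes. So the expected number of cubes visited in slot $j$ is at most $C\mu\,\theta_K(r_{j+1}\wedge r)$.

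By Proposition 6(a), $\mathbb E\psi^A\le G^A+e(A)$, and this bound is translation invariant. Integrating the translation of $A$ and using (B1) gives

$$\mathbb E\Psi_{j,x}\le C\int w(A)^{2+d/2}\big(G^A+e(A)\big)d\nu\le C_1+o(1).$$

This is uniform in $j,x$, and *$C_1$ does not depend on $K$ or $\psi$.*

There are $O(\epsilon^{-d-1})$ pairs $(j,x)$. Proposition 6(c) with large $p$ shows that, with probability tending to one, $\Psi_{j,x}\le C_1+1$ for all pairs with $r_j\ge s+\eta$. This holds wherever the big components happen to go.

For the earlier slots and the exceptional event, use the deterministic bound on $\Psi_{j,x}$. Since $w(Z_s)/\mu\le w(\Pi)/\mu$ is bounded in $L^2$, these contribute at most $C_{K,\psi}\eta+o(1)$.

Let $\epsilon\to0$, then $\eta\to0$, and then remove the other errors at fixed $K$. The bounded function $\bar\theta_K=\limsup_\epsilon\theta_K$ obeys

$$\bar\theta_K(r)\le C/K+C\int_s^r\bar\theta_K ,$$

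with $C$ independent of $K$. Gronwall's lemma proves (C1).

Call a cluster of this window *$m$-bad* if its weight, or the ancestry weight at time $s$ of one of its particles, exceeds $m$. By (C1) and (a), the $m$-bad clusters have expected total weight at most $\alpha_m\mu+o(\mu)$, where $\alpha_m\to0$.

**Step 4: chains.** The union of a chain of bounded weight is connected. By (2d), we may count chains using the density $G$.

Put $A_1=C_1$ and $A_i=C_i\setminus C_{i-1}$. These sets are disjoint and nonempty. For $i\ge2$, the set $A_i$ is attached to $(P,P)$ for some $P\subset A_{i-1}$.

Integrate $A_\ell,\dots,A_2$ in turn using Proposition 4. After summing over $P$ and $|A_i|\ge1$, each integration leaves at most

$$\tfrac12\,2^{|A_{i-1}|}e^{\beta w(A_{i-1})/4}.$$

Multiplied by $G^{A_{i-1}}$, this is at most $\tfrac12\tilde G^{A_{i-1}}$. The last integral, over $A_1$ with a marked particle, is $O(\mu)$ by Proposition 4. This proves (Ch).

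**Step 5: finite influence at $s'$.** Insert a test particle $z$, or remove a typical particle $z$, at time $s'$, and run backward through the window. List the original clusters in the order in which they become involved. For a removal, the first is the cluster of $z$.

Let $A_j\subset Z_s$ be the union of the first $j$ clusters. Put $B=\{z\}$ for an insertion and $B=\emptyset$ for a removal. If none of these clusters is $m$-bad, then $A_j\cup B$ is connected in $[s,s']$, and its distribution is bounded by a multiple of $\hat\nu$.

First we show that, for fixed $j$, the event that one of the first $j$ clusters is $m$-bad becomes negligible as $m\to\infty$. For a removal, Step 3 gives the case $j=1$. For an insertion, start at $j=0$, an overlap at time $s'$ being negligible.

For the induction step, the next cluster is a cluster of $Z_s\setminus A_j$ touched by a line of $\mathcal G(A_j\cup B)$. By (2c) we may assume $\Delta_s(Z_s,Z_s\setminus A_j)\le K$. By (H1), an $m'$-bad cluster is then $(m'-K)$-bad in $Z_s\setminus A_j$. By domination we may treat this gas as independent of $A_j\cup B$. Integrating the translation of $A_j\cup B$ bounds the measure of such a touch by $C\alpha_{m'-K}+o(1)$. This vanishes as $m'\to\infty$.

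Next we show that the list is short. At time $s'$, the particles of $A_j$ other than $z$ are attached, backward in time, to $(\{z\},\emptyset)$. There are at least $j-1$ of them. The flow preserves $G^AdA$, so (2d) and Proposition 4 apply. The event that there are at least $j$ clusters, none of the first $j$ being $m$-bad, has measure at most $C3^{-j}+o(1)$, with $C$ independent of $m$.

Hence the union $A$ of all involved clusters has tight weight and tight ancestries. At time $s$ the modified configuration is $(Z_s\setminus A)\cup A'$, where $A'$ is obtained by evolving $A$ forward, adding or removing $z$, and evolving back. By (2c), $\Delta_s(Z_s,Z_s\setminus A)$ is tight.

It remains to insert $A'$. The union of the two collision graphs on these particles is connected. Undoing the modification therefore involves every cluster of $A'$. So $A'$ is connected after an insertion, and $A'\cup\{z\}$ is connected after a removal. By Liouville's theorem the measures transform as

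$$dz\,dA\ \mapsto\ \mu^{-1}dA'\textstyle\sum_z\quad\text{(insertion)},\qquad \mu^{-1}dA\textstyle\sum_z\ \mapsto\ dz\,dA'\quad\text{(removal)},$$

where $\sum_z$ marks one of boundedly many particles. Both images are bounded by a multiple of $\nu$.

Domination and (2a) now show that $\Delta_s(Z_s\setminus A,(Z_s\setminus A)\cup A')$ is tight. These two distances also count the ancestries of $A$ and $A'$. By (H1), adding $w(A)+w(A')$ to their sum bounds $\Delta_{s'}$. This proves (a) at $s'$ and closes the induction. ∎

### Proof 2 [of property (iv)]

Give the particles of $Z_t$ independent uniform marks. Let $\lambda^u(z)$ be the expectation of $\lambda_t(z|Z_t)$ given the particles with marks below $u$. By (A1), this is the intensity appearing in (A4). We show that, for each probability density $g\ge e^{-Cw}$,

$$\lim_{L\to\infty}\limsup_{\epsilon\to0}\int_0^1\!du\;\mathbb E\int\lambda^u\log_+\frac{\lambda^u}{Lg}\,dz=0 . \tag{C3}$$

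It suffices to treat $g=f_{\rm eq}$. Indeed $\mathbb E\lambda^u=f_t^\epsilon$, so the general case follows from (5) and

$$\log_+\frac{\lambda^u}{L^2g}\le\log_+\frac{\lambda^u}{Lf_{\rm eq}}+\log_+\frac{f_{\rm eq}}{Lg}.$$

Delete each marked particle $(z,u)$ with probability $(1-Lf_{\rm eq}(z)/\lambda^u(z))_+$. Let $I$ be the deleted set, and let $\rho'$ be the law of what remains. The remaining process has intensity $\mu(\lambda^u\wedge Lf_{\rm eq})$ in a filtration larger than its own. By (A4) and convexity,

$$D(\rho_t\|\tau)-D(\rho'\|\tau)\ge\mu\int_0^1\!du\;\mathbb E\int f_{\rm eq}\,[\phi(x)-\phi(x\wedge L)]\,dz,\qquad x=\lambda^u/f_{\rm eq}. \tag{C4}$$

For $L\ge e$, the bracket is at least $x\log_+(x/L)$, and also at least $(x-L)_+\log L$. The second bound and (7) give $\mathbb E|I|\le C\mu/\log L$. It remains to bound $D(\rho'\|\tau)$ from below.

Let $[0,t]$ consist of $n$ windows. Going backward, enlarge $I$ in each window to include all clusters that it intersects, and call the final set $I_0$. Cluster weights are tight by Theorem 7. Hence $\limsup_\epsilon\mathbb E|I_0|/\mu\to0$ as $L\to\infty$.

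Given any configuration $W$, consider all ways of repeating the following $n$ times: remove a subset, leaving an admissible configuration, and flow backward through one window. Call the result $W_0$. For $0<\gamma<1$, sum over these ways to define

$$\Gamma(W)=\sum\gamma^{\#\text{removed}}\,(f_0/f_{\rm eq})^{W_0}.$$

Mecke's formula and Liouville's theorem give $\mathbb E_\tau\Gamma\le e^{n\gamma\mu}$. For $W=Z_t\setminus I$, one term of the sum recovers $Z_0\setminus I_0$. The entropy inequality therefore gives

$$D(\rho'\|\tau)\ge\mathbb E\!\!\sum_{z\in Z_0\setminus I_0}\!\!\log\frac{f_0(z)}{f_{\rm eq}(z)}-\mathbb E|I_0|\log\frac1\gamma-n\gamma\mu .$$

Divide by $\mu$ and let $\epsilon\to0$, $L\to\infty$ and $\gamma\to0$, in that order. Since $|\log f_0/f_{\rm eq}|\le Cw$, the right side tends to $D(f_0\|f_{\rm eq})$. Together with (7) and (C4), this proves (C3). ∎

### Proof 3 [of Eq. (14) and Theorem 1]

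Take $\psi$ from Theorem 7(b) at time $t$. With respect to $\Lambda f_{\rm eq}$, the measure $\Lambda\psi$ has density $\int(\psi/f_{\rm eq})\,d\kappa_y$, and $\psi/f_{\rm eq}$ is again local.

The largest $\kappa_y$-mass of a ball of radius $\epsilon/2$ has mean square at most $\mathcal R(\Lambda)$. It therefore tends to zero in probability, and by a covering argument so does the largest mass of a ball of radius $R\epsilon$, for each fixed $R$. Proposition 6(b) gives $\mathbb E\|\Lambda\psi-\Lambda\mathbb E\psi\|_1\to0$. Since $\Lambda$ contracts $L^1$, Theorem 7(b) and (5) yield (14).

Let $\bar\lambda^u$ be the expectation of $\lambda^u$ given only the outcomes with marks below $u$. The outcome process has intensity $\mu\Lambda\bar\lambda^u$. So (A4) reads

$$\mu^{-1}D_\Lambda(\rho_t\|\pi_g)=\int_0^1\!du\;\mathbb E\int\phi\Big(\frac{d\Lambda\bar\lambda^u}{d\Lambda g}\Big)\,d\Lambda g .$$

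By (14) and Jensen's inequality, $\mathbb E\|\Lambda\bar\lambda^u-\Lambda f_t\|_1\to0$ uniformly in $u$.

Split off the convex tail $\phi_L(x)=(x\log(x/L)-x+L)\mathbf 1[x>L]$. The difference $\phi-\phi_L$ is uniformly continuous on $[0,\infty)$. In its contribution we may therefore replace $\bar\lambda^u$ by $f_t$, with error $o(1)$.

Since $0\le\phi_L(x)\le x\log_+(x/L)$, Jensen's inequality bounds the contribution of $\phi_L$ by the expression in (C3). The corresponding tail for $f_t$ is at most $\int f_t\log_+(f_t/Lg)$, which also vanishes as $L\to\infty$. This proves (10). ∎

### Proof 4 [of Theorem 2]

With the usual notation for the velocities before and after a collision, define at time $t$

$$q(x,v,v_*)=\int(f'f'_*-ff_*)\,((v-v_*)\cdot\omega)_+\,d\omega .$$

This function is continuous and has integral zero. It does not vanish identically, because $f_t$ is not a local Maxwellian. Choose a bounded box $U$, with separated ranges for $v$ and $v_*$, such that $q_0=\int_Uq>0$. Choose $V$ larger than all its speeds.

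Let $s=t-\sigma$, with $\sigma$ small. Let $\mathcal S$ be the set of pairs at time $t$ whose cell centers have $(x,v,v_*)\in U$ and define lines passing within $R'\epsilon$ during $[s,t]$. Here $R'=R'(R)$ is large enough to include every such pair that collides when run backward alone.

Let $X$ be the largest number of disjoint pairs in $\mathcal S$. It is determined by the record. Put $\Theta=\int_{\mathcal S}f_t^AdA$, so that $\Theta\le C\sigma\mu$ by (E1). Under $\pi_{f_t}$, Mecke's formula gives $\mathbb E\binom Xj\le\Theta^j/j!$, hence $\mathbb E(1+\gamma)^X\le e^{\gamma\Theta}$ for $\gamma>0$. Therefore

$$D_\Lambda(\rho_t\|\pi_{f_t})\ge\log(1+\gamma)\,\mathbb E_{\rho_t}X-\gamma\Theta . \tag{C5}$$

To bound $X$ from below, count the pairs $A\subset Z_s$ with $\Phi_\sigma A\in\mathcal S$ whose trajectories stay at least $R''\epsilon$ away from those of $Z_s\setminus A$ during $[s,t]$. For a large constant $R''$ these pairs are disjoint.

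The set $\Phi_{-\sigma}\mathcal S$ has $\nu$-mass and marginal densities $O(\sigma)$. Integrating the translation of $A$ shows that the isolation condition fails on $\mathbb P\otimes\nu$-measure $O(\sigma^2)$. Put $k_L=\mathbb E[\lambda_s(\cdot|Z_s)\wedge L]$. Then (A1), (2a), Theorem 7(b) and Proposition 6(a) give

$$\begin{aligned}\mu^{-1}\mathbb E_{\rho_t}X&\ge\int_{\Phi_{-\sigma}\mathcal S}k_L^A\,d\nu-CL^2\sigma^2-o(1)\\&\ge\int_{\Phi_{-\sigma}\mathcal S}f_s^A\,d\nu-C\sigma\|f_s-k_L\|_1-CL^2\sigma^2-o(1).\end{aligned}$$

We need to control the truncation uniformly in $\sigma$. A line that touches no trajectory during $[s,t]$ has the same conditional intensity at both times. Among lines of speed at most $L$, the others have mean volume at most $C_L\sigma$. Thus

$$\int k_L\ge\mathbb E\int_{|v|\le L}\lambda_t\wedge L-C_L\sigma .$$

Since $k_L\le f^\epsilon_s$, Theorem 7(b) at time $t$ and (5) give $\limsup_\epsilon\|f_s-k_L\|_1\le\zeta_L+C_L\sigma$. Here $\zeta_L\to0$ as $L\to\infty$, independently of $\sigma$.

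Finally, change variables by $\Phi_\sigma$. As $\sigma\to0$, the integrand $f_s^A$ becomes uniformly close to $ff_*$ for pairs that do not collide, and to $f'f'_*$ for pairs that do. On the latter, $\nu$ is $((v-v_*)\cdot\omega)_+\,dr\,d\omega\,dx\,dv\,dv_*$. Hence

$$\int_{\Phi_{-\sigma}\mathcal S}f_s^A\,d\nu=\Theta/\mu+\sigma q_0+\text{error},$$

where the error is $o(\sigma)$ after taking $\epsilon\to0$.

Choose $L$ large and then $\sigma$ small. This gives $\mathbb E_{\rho_t}X\ge\Theta+\mu\sigma q_0/2$ for small $\epsilon$. A small fixed $\gamma$ in (C5) completes the proof. ∎

### Proof 5 [of Theorem 3]

If $n_\epsilon\epsilon^{2d}\to0$, every sequence of allowed detectors is coarse, by (9). Apply Theorem 1 to a nearly minimizing sequence. Since $D(\Lambda f_t\|\Lambda f_{\rm eq})\le D(f_t\|f_{\rm eq})$, we get $S_{\min}\ge S_B-o(\mu)$. Conversely, every fixed finite partition is eventually allowed, and such partitions approximate $D(f_t\|f_{\rm eq})$. This proves (12).

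If $\liminf n_\epsilon\epsilon^{2d}>0$, cover a fixed box containing $\{|v|\le V\}$ by a grid of side at most $R\epsilon$. For large $R$ this can be done with at most $n_\epsilon/2$ cells. Let $c$ be the constant of Theorem 2. Outside the box, choose a fixed finite partition so fine that

$$D(\Lambda f_t\|\Lambda f_{\rm eq})\ge D(f_t\|f_{\rm eq})-c/2$$

for small $\epsilon$. The function $\log(\Lambda f_t/\Lambda f_{\rm eq})$ is bounded uniformly in $\epsilon$, so (5) gives

$$D_\Lambda(\rho_t\|\tau)=D_\Lambda(\rho_t\|\pi_{f_t})+\mu D(\Lambda f_t\|\Lambda f_{\rm eq})+o(\mu).$$

By Theorem 2, $S_{\min}(t)\le S_B(t)-c\mu/2+o(\mu)$. ∎

## References

[1] J. Schindler, P. Strasberg, N. Galke, A. Winter and M. G. Jabbour, *Unification of observational entropy with maximum entropy principles*, arXiv:2503.15612.

[2] P. Ehrenfest and T. Ehrenfest, *The Conceptual Foundations of the Statistical Approach in Mechanics* (1912; Cornell University Press, 1959).

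[3] F. Meier, T. Rivlin, T. Debarba, J. Xuereb, M. Huber and M. P. E. Lock, *Emergence of a second law of thermodynamics in isolated quantum systems*, arXiv:2406.01677.

[4] T. Nagasawa, K. Kato, E. Wakakuwa and F. Buscemi, *On the generic increase of observational entropy in isolated systems*, arXiv:2404.11985.

[5] O. E. Lanford, *Time evolution of large classical systems*, Lect. Notes Phys. **38**, 1 (1975).

[6] Y. Deng, Z. Hani and X. Ma, *Long time derivation of the Boltzmann equation from hard sphere dynamics*, arXiv:2408.07818.

[7] Y. Deng, Z. Hani and X. Ma, *Hilbert's sixth problem: derivation of fluid equations via Boltzmann's kinetic theory*, arXiv:2503.01800.

[8] T. Bodineau, I. Gallagher, L. Saint-Raymond and S. Simonella, *Statistical dynamics of a hard sphere gas: fluctuating Boltzmann equation and large deviations*, Ann. Math. **198**, 1047 (2023).

[9] OpenAI, *Hard-sphere fluctuations on the regular Boltzmann lifespan*, preprint (2026), github.com/openai/math.

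[10] R. Balian, *Incomplete descriptions and relevant entropies*, arXiv:cond-mat/9907015.

[11] T. Bodineau, I. Gallagher, L. Saint-Raymond and S. Simonella, *Derivation of the Boltzmann equation from hard-sphere dynamics (after Y. Deng, Z. Hani, and X. Ma)*, arXiv:2602.04407, Sec. 1.3.

[12] T. Bodineau, I. Gallagher, L. Saint-Raymond and S. Simonella, *One-sided convergence in the Boltzmann-Grad limit*, arXiv:1612.03722.

[13] R. Denlinger, *Structure of correlations for the Boltzmann-Grad limit of hard spheres*, arXiv:1707.02274.

[14] S. Mischler and C. Mouhot, *Kac's program in kinetic theory*, arXiv:1107.3251.

[15] *The strong Cercignani inequality for the Boltzmann equation with and without exponential moments*, arXiv:2612.30248, App. B.

[16] S. Ukai, Proc. Japan Acad. **50**, 179 (1974).

[17] H.-O. Georgii, Commun. Math. Phys. **48**, 31 (1976); X. X. Nguyen and H. Zessin, Math. Nachr. **88**, 105 (1979).

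[18] H.-O. Georgii and T. Küneth, *Stochastic comparison of point random fields*, J. Appl. Probab. **34**, 868 (1997).

[19] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).

[20] A. Gusakova, H. Sambale and C. Thäle, *Concentration on Poisson spaces via modified Φ-Sobolev inequalities*, arXiv:2009.00316, Theorem 4.1; see also R. Adamczak, B. Polaczyk and M. Strzelecki, arXiv:2007.10209.

[21] J. Jacod, *Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales*, Z. Wahrsch. Verw. Gebiete **31**, 235 (1975).

[22] T. Bodineau, I. Gallagher, L. Saint-Raymond and S. Simonella, *Cluster expansion for a dilute hard sphere gas dynamics*, arXiv:2205.04110.

[23] D. Burago, S. Ferleger and A. Kononenko, *Uniform estimates on the number of collisions in semi-dispersing billiards*, Ann. Math. **147**, 695 (1998).
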